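# Randomized Paging Matches the Offline Optimum under Relative Worst Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Relative worst order analysis compares two algorithms on their respective worst orderings of the same requests. We study how close randomized online algorithms can get to the offline optimum under this measure, with an oblivious adversary and up to additive constants. For paging with cache size $k$, we give a randomized online algorithm whose ratio to the offline optimum is exactly 1, although no competitive ratio below $H_k\approx\ln k$ is possible. For the $k$-server problem, we obtain a ratio of at most 6 on every finite metric space and at most 12 on every bounded metric space, for all $k$. Ratio 1 is impossible on some three-point spaces. The upper bounds come from orderings that are expensive even offline. For paging, we determine the cost of the worst ordering up to an additive $k+1$. In any metric space, a greedy ordering costs at least the value of the $k$-median linear program.

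## 1 Introduction

Paging [24] and its generalization, the $k$-server problem [21], are central problems in online algorithms. Competitive analysis says that not knowing the future is expensive in both, even with randomization. The best randomized ratio for paging is $H_k=1+\frac12+\dots+\frac1k$ [16,22]. For servers in general metric spaces, it is $\Omega(\log^2k)$ [11], and a matching upper bound was recently announced [23].

Relative worst order analysis [7,8] fixes the multiset of requests and evaluates each algorithm on the ordering that is worst for it. Definitions are given in Sections 2 and 3. The measure has separated many pairs of algorithms that competitive analysis cannot tell apart; see [9] for a survey. For paging, both RLRU [8] and LRU-2 [6] have been compared favorably to LRU, and the survey asks for an algorithm better than both. This raises the question of how far such improvements can go.

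Our starting point is the work of Ehmsen, Kohrt, and Larsen [15] on list accessing. They obtain worst orderings greedily, by always requesting the item farthest back, and they look for a single ordering that is worst for all pairs of items at once. They also compare randomized algorithms by their expected costs on worst orderings. Applied to the *offline* optimum, these ideas show that a worst ordering of the requests to a list makes knowledge of the future useless (Section 5.1). We prove that the same is true for paging, and true up to a constant factor for servers in bounded spaces.

All results below concern oblivious adversaries and allow additive constants.

- For paging with $k\ge2$, a closed formula gives the optimal offline cost of a worst ordering, up to an additive $k+1$ (Theorem 1).
- In every metric space, the requests can be ordered so that the optimal offline cost is at least the value of the $k$-median linear program (Theorem 2).
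- One randomized online paging algorithm performs identically to Belady's offline algorithm [2] according to the relative worst order ratio (Theorem 3). Thus, no paging algorithm, online or offline, is better under this measure.
- For the $k$-server problem, the ratio to the offline optimum is at most 6 on finite metric spaces and at most 12 on bounded ones (Theorem 4).
- For two servers on a certain triangle, the ratio is at least $\frac{12}{11}$ (Theorem 5).

To our knowledge, the only upper bounds previously stated for the best randomized ratios are those inherited from competitive analysis. We do not address running time, and for infinite bounded spaces our proof only shows that the algorithm exists.

The closest related results concern independent, identically distributed requests. Cogill and Lall [14] analyze the policy that keeps the servers at an optimal $k$-median solution and serves requests by round trips. Kumar, Levin, Naor, and Panigrahi [20] and Christou [13] show that this policy is within a factor $O(\log k)$ of the offline optimum, which is tight. Random orderings therefore cannot give Theorem 2. As in [20], we place the requests on a time axis and charge elapsed time plus distance along each server's path. The new ingredient is the choice of times, which removes the logarithm.

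Ben-David and Borodin [3] study paging and server problems under the max/max ratio, where only the length of the sequence is fixed. Boyar, Irani, and Larsen [10] find an optimal deterministic algorithm under relative worst order analysis for two servers on three collinear points. On the algorithmic side, we use known techniques from online learning [4,12,18]. For learning $k$-median solutions without movement costs, see [17].

## 2 Paging and Server Problems

In the *$k$-server problem*, $k$ servers move in a metric space $(X,d)$ with more than $k$ points. The input is a sequence $I=\langle I_1,\dots,I_n\rangle$ of points, each of which must be visited by a server before the next is revealed. The cost is the total distance traveled. A *configuration* is a multiset of $k$ points. We write $d(C,C')$ for the cost of a cheapest matching between two configurations, and $d(x,C)$ for the distance from $x$ to the nearest point of $C$.

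We describe an algorithm by the configuration $C_t$ in which it rests after request $t$, where $C_0$ is given. If $C_t$ has no server on $I_t$, the nearest server makes a round trip. Thus, request $t$ costs

$$d(C_{t-1},C_t)+2\,d(I_t,C_t).\tag{1}$$

An algorithm is *lazy* if it only moves a server when the requested point is uncovered, and then moves one server to that point. Any algorithm can be made lazy without increasing its total cost, and an online algorithm remains online [21]. Round trips are therefore only a convenience.

*Paging* is the case where all distances are one. Points are called *pages*, the configuration is the *cache*, and the cost is the number of pages loaded. We assume $k\ge2$ for paging, since the case $k=1$ is trivial. We may also assume that there are infinitely many pages, since a lazy algorithm never loads a page that is not requested.

## 3 Relative Worst Order Analysis

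Let $\mathrm A(I)$ be the cost of algorithm A on $I$, or its expected cost if A is randomized. Define $\mathrm A_W(I)=\max_\sigma \mathrm A(\sigma(I))$, where $\sigma$ ranges over all permutations of the requests. As in [15], the maximum is taken outside the expectation, so the ordering cannot depend on the random choices. For two algorithms, let

$$c_u(\mathrm A,\mathrm B)=\inf\{c\mid\exists b\,\forall I\colon \mathrm A_W(I)\le c\,\mathrm B_W(I)+b\},$$
$$c_l(\mathrm A,\mathrm B)=\sup\{c\mid\exists b\,\forall I\colon \mathrm A_W(I)\ge c\,\mathrm B_W(I)-b\}.$$

The *relative worst order ratio* $\mathrm{WR}_{\mathrm A,\mathrm B}$ is $c_l(\mathrm A,\mathrm B)$ when $c_u(\mathrm A,\mathrm B)\le1$, and it is $c_u(\mathrm A,\mathrm B)$ when $c_l(\mathrm A,\mathrm B)\ge1$. A ratio below one means that A is better, and a ratio of one means that the algorithms *perform identically*.

Let OPT be an optimal offline algorithm. Since $\mathrm A_W(I)\ge\mathrm{OPT}_W(I)$, we always have $\mathrm{WR}_{\mathrm A,\mathrm{OPT}}=c_u(\mathrm A,\mathrm{OPT})\ge1$. This is the *worst order ratio* of A.

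Our main tool is a *price function* $w\colon X\to[0,\infty)$, extended to sequences by $w(I)=\sum_tw(I_t)$. Prices do not depend on the ordering. Hence, if $\mathrm A(I)\le w(I)+b$ for all $I$, then also $\mathrm A_W(I)\le w(I)+b$.

## 4 Combining Algorithms

Different multisets call for different algorithms, so we need to follow the best of many. The first lemma is a version of a theorem of Blum and Burch [4]. We prove the form we need using the resampling rule of Geulen, Vöcking, and Winkler [18].

**Lemma 1.** *Let $\mathrm B_1,\dots,\mathrm B_m$ be randomized online algorithms with the same initial configuration. Assume that the configurations of any two of them are always at distance at most $K>0$. For $0<\eta\le\frac12$, there is a randomized online algorithm A which is always in the configuration of some $\mathrm B_i$ and satisfies, for all $I$,*

$$\mathrm A(I)\le(1+2\eta)\min_i\mathrm B_i(I)+\frac{5K\ln m}{\eta}.$$

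*Proof.* Algorithm A simulates all the $\mathrm B_i$. Fix their random choices. Let $c_t$ be the least cost any of them pays for request $t$, and let $c_t+e_t(i)$ be the cost paid by $\mathrm B_i$. By (1), $0\le e_t(i)\le4K$.

Define weights by $W_1(i)=1$ and $W_{t+1}(i)=W_t(i)\left(1-\frac{\eta e_t(i)}{4K}\right)$. Let $Z_t=\sum_iW_t(i)$ and $p_t=W_t/Z_t$. On request $t$, A moves to the configuration of $\mathrm B_{i_t}$, where $i_1$ is uniformly random. Afterwards, it keeps the index with probability $1-\frac{\eta e_t(i_t)}{4K}$ and otherwise draws a new one from $p_{t+1}$. By induction, $i_t$ has distribution $p_t$, since

$$\Pr[i_{t+1}=i]=\frac{W_{t+1}(i)}{Z_t}+\Big(1-\frac{Z_{t+1}}{Z_t}\Big)\frac{W_{t+1}(i)}{Z_{t+1}}=p_{t+1}(i).$$

Let $E=\sum_t\sum_ip_t(i)e_t(i)$. The expected number of new draws is $\eta E/(4K)$, and each adds at most $K$ to the cost. Thus, A pays at most $\sum_tc_t+(1+\eta/4)E$.

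We have $Z_{n+1}\le m\exp(-\eta E/(4K))$. Since $\ln(1-z)\ge-(1+\eta)z$ for $0\le z\le\eta$, we also have, for every $i$,

$$Z_{n+1}\ge W_{n+1}(i)\ge\exp\Big(-\frac{(1+\eta)\eta}{4K}\sum_te_t(i)\Big).$$

Hence, $E\le(1+\eta)\sum_te_t(i)+4K\ln m/\eta$. Substituting this and averaging over the random choices of the simulated algorithms gives the result. □

The next lemma allows us to assume that a bound on the total price is known in advance.

**Lemma 2.** *Let $\Phi(I)=\inf_ww(I)$, where $w$ ranges over a nonempty family of price functions with values in $[0,R]$, $R>0$, and let $c\ge0$. Assume that for each $\varepsilon>0$ there is a constant $b_\varepsilon$ with the following property. For every $L$ and every initial configuration, some randomized online algorithm has cost at most $(c+\varepsilon)L+b_\varepsilon$ on all sequences with $\Phi(I)\le L$.*

*Then there is a single randomized online algorithm A such that, for each $\varepsilon>0$, some constant $b$ satisfies $\mathrm A_W(I)\le(c+\varepsilon)\Phi(I)+b$ for all $I$.*

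*Proof.* By choosing $\varepsilon$ depending on $L$, we get algorithms with cost at most $cL+o(L)$. Observe that $\Phi$ does not depend on the ordering, that $\Phi(IJ)\ge\Phi(I)+\Phi(J)$ for concatenations, and that one more request increases $\Phi$ by at most $R$.

Divide $I$ into epochs, where epoch $i$ is the longest segment after epoch $i-1$ with $\Phi\le iR$. The division depends only on the input, and the first request of an epoch is recognized when it arrives. In epoch $i$, run the algorithm for $L=iR$ from the current configuration.

Suppose there are $q$ epochs. Epoch $i<q$ has $\Phi>(i-1)R$, so $\Phi(I)\ge R(q-1)(q-2)/2$. The total cost is at most $cRq^2/2+o(q^2)$, and the result follows. □

## 5 Worst Orderings

We now construct orderings that are bad for OPT. Let $n_x$ denote the number of requests to $x$ in $I$, and let $z^+=\max\{z,0\}$.

### 5.1 List Accessing

The list case shows what to aim for, and it needs only known tools. Arrange the requests in rounds, where round $j$ requests the items with $n_x\ge j$ in a fixed order. The projection onto two items $x,y$ then begins with $\min\{n_x,n_y\}$ repetitions of $\langle x,y\rangle$ or of $\langle y,x\rangle$. In each repetition, any algorithm pays for a comparison or a transposition of this pair.

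Thus, $\mathrm{OPT}_W(I)\ge|I|+\sum_{\{x,y\}}\min\{n_x,n_y\}$, which is the cost of the best static list. Blum, Chawla, and Kalai [5] show that a randomized online algorithm can come within a factor $1+\varepsilon$ of that cost, up to an additive constant.

### 5.2 Paging

For paging, static solutions are not enough. With $k+1$ equally frequent pages, leaving one page out of the cache costs about $2n/(k+1)$, while OPT pays at most about $n/k$ on any ordering. We need a larger family of algorithms.

A *plan* $\pi=(P,M)$ consists of disjoint finite sets of pages with $h=|P|<k$ and $m=|M|\ge\max\{2,k-h\}$. Define

$$f=\frac{h+m-k}{m-1}\in[0,1],\qquad w_\pi(x)=\begin{cases}0&\text{if }x\in P,\\ f&\text{if }x\in M,\\ 2-f&\text{otherwise.}\end{cases}$$

The algorithm $\mathrm A_\pi$ pins $P$ in the cache and runs Most-Recently-Used on $M$ from a random initial state.

More precisely, it maintains a page $y\in M$ and a set $Q\subseteq M\setminus\{y\}$ of size $k-h-1$. Initially, $y$ is arbitrary and $Q$ is uniformly random. On a request to $x\in M\setminus\{y\}$, it replaces $x$ by $y$ in $Q$ if $x\in Q$, and in either case it then sets $y=x$. Other requests leave $y$ and $Q$ unchanged. The cache is $P\cup Q\cup\{z\}$, where $z$ is the most recently requested page outside $P$. Before the first such request, $z=y$.

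**Lemma 3.** *For every plan $\pi$ and every $I$, $\mathrm A_\pi(I)\le w_\pi(I)+k$.*

*Proof.* Setting up the cache costs at most $k$. The page $y$ is determined by the input. An update applies the transposition of $x$ and $y$ to $Q$, so $Q$ remains uniformly distributed among the $(k-h-1)$-subsets of $M\setminus\{y\}$.

A request to $P$ is free, and a request outside $P\cup M$ costs at most one. Now consider a request to $x\in M$.

If $z=y$, the cache changes only when $x\ne y$ and $x\notin Q$. This has probability at most $1-\frac{k-h-1}{m-1}=f$, and it costs one.

If $z\ne y$, then $z\notin M$. The new cache is $P\cup Q\cup\{x\}$ or $P\cup Q\cup\{y\}$, in terms of the old $Q$ and $y$, so the cost is one. We charge $f$ to this request and $1-f$ to the latest request to $z$. No request is charged twice in this way, so requests outside $P\cup M$ pay at most $2-f$ each. □

Let $V(I)$ be the least price of any plan. Number the pages so that $n_1\ge n_2\ge\cdots$, and let $T_i=\sum_{j>i}n_j$. For given sizes, it is cheapest to let $P$ be the first $h$ pages and $M$ the next $m$. With $u=h+m$, the price is then $fT_h+2(1-f)T_u$, so

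$$V(I)=\min_{\substack{0\le h<k\le u\\ u-h\ge2}}\frac{(u-k)\,T_h+2(k-1-h)\,T_u}{u-h-1}.\tag{2}$$

The minimum exists because the fraction is nondecreasing in $u$ once $T_u=0$. The choices $(h,u)=(k-1,k+1)$ and $(k-2,k)$ give $V(I)\le T_{k-1}$ and $V(I)\le2T_k$.

To show that some ordering forces even OPT to pay this much, define, for $\lambda\ge0$,

$$F(\lambda)=\sum_x\min\{n_x,\lambda\}-(k-1)\lambda,\qquad G(\lambda)=\sum_x\min\{2n_x,\lambda\}-k\lambda.$$

**Lemma 4.** *For every integer $\lambda\ge1$, $\mathrm{OPT}_W(I)\ge\min\{F(\lambda),G(\lambda)\}-1$.*

*Proof.* We build an ordering with $\lambda$ phases. Each of the $\lambda-1$ borders between phases may hold one request, which belongs to both neighboring phases.

Let $c_x=\min\{2n_x,\lambda\}-\min\{n_x,\lambda\}=\min\{n_x,(\lambda-n_x)^+\}$. Choose integers $0\le a_x\le c_x$ with $\sum_xa_x=\min\{\lambda-1,\sum_xc_x\}$. We put $a_x$ requests to $x$ on borders as follows. Group these requests by page, with larger groups first, and assign them to the borders in the order $1,3,5,\dots,2,4,6,\dots$.

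There are $\lfloor\lambda/2\rfloor$ odd borders, and $a_x\le\lfloor\lambda/2\rfloor$. A group could occupy two neighboring borders only if it had exactly this size and used both odd and even borders. But if any group has this size, the first group fills all the odd borders. Hence, neighboring borders never hold the same page, and the border requests to $x$ cover $2a_x$ different phases.

Put the other requests to $x$ into phases that do not yet contain $x$, one in each, and put any surplus into arbitrary phases. Then $x$ occurs in $\min\{\lambda,n_x+a_x\}=\min\{n_x,\lambda\}+a_x$ phases.

Consider a phase with $q$ distinct pages. After its first request has been served, the cache contains that page and at most $k-1$ others. Thus, at least $q-k$ pages are loaded during the rest of the phase. No load is counted for two phases, so OPT pays at least

$$\sum_x\min\{n_x,\lambda\}+\min\Big\{\lambda-1,\sum_xc_x\Big\}-k\lambda=\min\{F(\lambda)-1,\,G(\lambda)\}.\qquad\square$$

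**Lemma 5.** *There is a real $\lambda\ge0$ with $\min\{F(\lambda),G(\lambda)\}\ge V(I)$.*

*Proof.* Let $N$ be the number of distinct pages in $I$. If $N\le k$, then $V(I)=0$, and we take $\lambda=0$. Assume $N>k$. The functions $F$ and $G$ are the lower envelopes of the lines

$$F_h(\lambda)=T_h+(h-k+1)\lambda\quad\text{and}\quad G_u(\lambda)=2T_u+(u-k)\lambda,$$

respectively, for $0\le h,u\le N$. Both functions are positive for small $\lambda>0$ and tend to $-\infty$. Hence, $\min\{F,G\}$ attains its maximum $v$ at some $\lambda^*>0$.

Call a line *active* if its value at $\lambda^*$ is $v$. If an active line is horizontal, then $v$ is $T_{k-1}$ or $2T_k$, and we are done. Otherwise, by maximality, one active line has positive slope and another has negative slope.

If both are $F$-lines, then $F\le v$ everywhere, so $v\ge F(n_k)=T_{k-1}\ge V(I)$. If both are $G$-lines, then $v\ge G(2n_k)=2T_k\ge V(I)$ in the same way.

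Finally, assume that they are $F_h$ and $G_u$. Suppose $F_h$ has the positive slope, so that $u<k\le h$. From $F_h(\lambda^*)\le F_{h-1}(\lambda^*)$, we get $\lambda^*\le n_h$. From $G_u(\lambda^*)\le G_{u+1}(\lambda^*)$, we get $2n_{u+1}\le\lambda^*$. Since $n_h\le n_{u+1}$, this contradicts $\lambda^*>0$.

Thus, $h<k-1$ and $u>k$. With $f=\frac{u-k}{u-h-1}$, the line $fF_h+(1-f)G_u$ has slope zero. Therefore, $v=fT_h+2(1-f)T_u\ge V(I)$. □

**Theorem 1.** *For paging with $k\ge2$, every sequence $I$ satisfies*

$$V(I)-k-1\le\mathrm{OPT}_W(I)\le V(I)+k,$$

*where $V(I)$ is given by (2).*

*Proof.* The upper bound follows from Lemma 3. The lower bound is trivial if $V(I)=0$. Otherwise, the value $\lambda$ in Lemma 5 is positive. Rounding it up decreases $F$ and $G$ by at most $k$, and Lemma 4 applies. □

### 5.3 Server Problems

Let $\mathrm{med}(I)=\inf_S\sum_td(I_t,S)$, where $S$ ranges over all configurations. Write $d_{rs}=d(I_r,I_s)$ for $1\le r,s\le n$. Let $\mathrm{LP}(I)$ be the value of the standard $k$-median relaxation, with the requests as both clients and candidate centers:

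$$\min\Big\{\sum_{r,s}d_{rs}z_{rs}\ \Big|\ \sum_sz_{rs}\ge1\text{ for all }r,\ \ 0\le z_{rs}\le y_s,\ \ \sum_sy_s\le k\Big\}.$$

Archer, Rajagopalan, and Shmoys [1] prove that, for metric distances, the best integral solution costs at most three times the value of this relaxation. Hence, $\mathrm{med}(I)\le3\,\mathrm{LP}(I)$.

The ordering below plays the role of the Farthest Back ordering of [15]. It always chooses the request farthest from the earlier ones, with distances adjusted by dual variables. Its analysis resembles that of Graham's list scheduling [19].

**Theorem 2.** *In every metric space, for every $k$, every initial configuration, and every $I$,*

$$\mathrm{OPT}_W(I)\ge\mathrm{LP}(I)\ge\tfrac13\,\mathrm{med}(I).$$

*Proof.* By linear programming duality, there are $\alpha_1,\dots,\alpha_n,\lambda\ge0$ with $\mathrm{LP}(I)=\sum_r\alpha_r-k\lambda$ and

$$\sum_r(\alpha_r-d_{rs})^+\le\lambda\quad\text{for all }s.\tag{3}$$

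We order the requests one at a time and give each a time $\tau_r\ge0$. Every unplaced request $s$ has a *ready time* $\rho_s$, initially zero. In each step, choose an unplaced request $r$ with the smallest ready time, place it next, and set $\tau_r=\rho_r$. Then replace $\rho_s$ by $\max\{\rho_s,\ \tau_r+\alpha_r-d_{rs}\}$ for every unplaced $s$.

By construction, whenever $r$ precedes $s$,

$$d_{rs}\ge\alpha_r+\tau_r-\tau_s.\tag{4}$$

When $r$ is placed, we have $\tau_r\le\rho_s$ for every unplaced $s$. Thus, this step increases $\rho_s$ by at most $(\alpha_r-d_{rs})^+$. Sum over the requests preceding $s$, and note that the term $r=s$ in (3) equals $\alpha_s$. This gives

$$\tau_s+\alpha_s\le\lambda.\tag{5}$$

Consider any way of serving this ordering, and assign each request to one server that visits it. Suppose a server is assigned $r_1,\dots,r_j$, in that order. By (4) and (5), it travels at least

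$$\sum_{i<j}\alpha_{r_i}+\tau_{r_1}-\tau_{r_j}\ \ge\ \sum_{i\le j}\alpha_{r_i}-\lambda.$$

The last bound also holds for a server with no requests. Summing over the $k$ servers gives a cost of at least $\sum_r\alpha_r-k\lambda$. □

## 6 Algorithm Comparisons

It remains to reach the bounds $V(I)$ and $\mathrm{med}(I)$ online, without knowing the multiset.

### 6.1 Paging

**Theorem 3.** *For every $k\ge2$, there is a randomized online paging algorithm A with $\mathrm{WR}_{\mathrm A,\mathrm{OPT}}=1$. More precisely, for each $\varepsilon>0$, there is a constant $b$, depending only on $k$ and $\varepsilon$, such that for all $I$,*

$$\mathrm A_W(I)\le(1+\varepsilon)\,\mathrm{OPT}_W(I)+b.$$

*Proof.* By Theorem 1, it suffices to verify the hypothesis of Lemma 2 with $\Phi=V$, $R=2$, and $c=1$. Fix $0<\varepsilon\le\frac12$ and $L$, and consider a sequence with $V(I)\le L$. We reduce the plans to a small family and apply Lemma 1.

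First, we bound the size of $M$. Let $m_0=k+\lceil k/\varepsilon\rceil$. A plan with $m>m_0$ has $1-f=\frac{k-1-h}{m-1}\le k/m_0$, so $f\ge1/(1+\varepsilon)$. Its price is at least $fT_{k-1}$, while a plan with $m=2$ achieves the price $T_{k-1}$. Hence, some plan with $m\le m_0$ has price at most $(1+\varepsilon)L$.

Next, we remove the dependence on the number of pages. The sequence contains at most $\mathrm{OPT}(I)+k\le L+2k$ distinct pages. Label the pages $1,2,\dots$ in the order of their first requests, which can be done online. Let $\Pi$ be the family of plans with $m\le m_0$ on the labels up to $L+3k+m_0$. Then

$$\ln|\Pi|\le(k+m_0)\ln(L+3k+m_0+1).$$

Giving unused labels to pages that are never requested, we see that some plan in $\Pi$ has price at most $(1+\varepsilon)L$ on the sequence of labels.

For $\pi\in\Pi$, let $\mathrm B_\pi$ simulate $\mathrm A_\pi$ on the labels. It keeps in its cache every page whose label has been assigned and is in the simulated cache. Apart from the simulated loads, it needs a load only when a page is requested for the first time and its label is already in the simulated cache. By the definition of $\mathrm A_\pi$, such a label must be one of the $k$ labels in the initial simulated cache. Thus, $\mathrm B_\pi$ pays at most the price of $\pi$ plus $2k$.

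Applying Lemma 1 to these algorithms, with $K=k$ and $\eta=\varepsilon$, gives a cost of at most

$$(1+2\varepsilon)\big((1+\varepsilon)L+2k\big)+\frac{5k\ln|\Pi|}{\varepsilon}.$$

Since $\ln|\Pi|$ grows only logarithmically with $L$, this is at most $(1+5\varepsilon)L$ plus a constant depending only on $k$ and $\varepsilon$. □

**Corollary 1.** *The algorithm A of Theorem 3 satisfies $c_u(\mathrm A,\mathrm B)\le1$ for every paging algorithm B, online or offline. If B is deterministic and online, then $\mathrm{WR}_{\mathrm A,\mathrm B}\le1/k$.*

*Proof.* The first claim holds because $\mathrm B_W\ge\mathrm{OPT}_W$. For the second, fix $k+1$ pages and always request one that B does not have in its cache. Then B pays for all $n$ requests, while (2) with $(h,u)=(0,k+1)$ gives $V(I)\le n/k$. □

In particular, A is better than both RLRU and LRU-2. The guarantee is also compatible with good competitive performance. Apply Lemma 1 to A and the $H_k$-competitive algorithm of McGeoch and Sleator [22]. For any $\delta>0$, this gives an algorithm with worst order ratio at most $1+\delta$ and competitive ratio at most $(1+\delta)H_k$.

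### 6.2 Server Problems

In a finite space, we can simply combine all static configurations. In an infinite space, good centers must be approximated by earlier requests, and the error must not grow with the length of the sequence. We do this by combining algorithms at every distance scale, as in chaining arguments for online prediction [12].

**Lemma 6.** *Let $X$ have diameter at most one. For each $\varepsilon>0$, there is a constant $b$, depending only on $k$ and $\varepsilon$, with the following property. For every $L$ and every initial configuration, some randomized online algorithm has cost at most $(4+\varepsilon)L+b$ on all sequences with $\mathrm{med}(I)\le L$.*

*Proof.* We may assume $\varepsilon\le\frac12$, and it suffices to obtain the factor $4+O(\varepsilon)$. We first consider sequences of length at most $n$ and prove a bound independent of $n$. Let $r_j=(1+\varepsilon)^{-j}$, and choose $J$ with $r_J\le1/n$. For the analysis, fix a configuration $S$ with $\sum_td(I_t,S)\le L+1$.

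*Nets.* For $0\le j\le J$, maintain a list $N_j$, initially empty. When a request arrives, and before it is served, append it to $N_j$ if its distance to every entry exceeds $\varepsilon r_j$. Each point of $S$ is within $\varepsilon r_j/2$ of at most one entry, and every other entry contributes more than $\varepsilon r_j/2$ to the cost of $S$. Hence,

$$|N_j|\le s_j:=k+\Big\lceil\frac{2(L+1)}{\varepsilon r_j}\Big\rceil.$$

*Addresses.* An *address* is a tuple $(a_0,\dots,a_J)$ with $0\le a_j\le s_j$. Let $p_j$ be entry number $a_j$ of $N_j$, once that entry exists. Entry number 0 never exists. The current *depth* of the address is the largest $j$ such that $p_0,\dots,p_j$ exist and $d(p_{i-1},p_i)\le4r_{i-1}$ for $1\le i\le j$. Its current *position* is $p_j$. While $p_0$ does not exist, its position is a fixed point of $X$, the same for all addresses.

Depths never decrease, and $\sum_{i\ge j}4r_i\le6r_j/\varepsilon$. Thus, a position moves at most $7/\varepsilon$ in total.

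Moreover, two addresses that agree in their first $j$ coordinates always have positions within $18r_j/\varepsilon$ of each other. For $j=0$, this holds because the diameter is at most one. For $j\ge1$, either the positions coincide, or both are within $6r_{j-1}/\varepsilon$ of the common point $p_{j-1}$.

*A good tuple of addresses.* Each $k$-tuple of addresses defines an online algorithm, which rests its servers at the $k$ current positions and serves requests by round trips.

For $c\in S$, let $a_j$ be the index of the first entry of $N_j$ within $(1+\varepsilon)r_j$ of $c$, or 0 if no such entry ever appears. Consider a request $x$ whose nearest point in $S$ is $c$, and let $j\le J$ be the largest index with $d(x,c)\le r_j$. When $x$ is served, each $N_i$ with $i\le j$ has an entry within $\varepsilon r_i$ of $x$, and hence within $(1+\varepsilon)r_i$ of $c$. Thus, $p_0,\dots,p_j$ exist, and $d(p_{i-1},p_i)\le(1+\varepsilon)(r_{i-1}+r_i)\le4r_{i-1}$ for $1\le i\le j$.

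The depth is therefore at least $j$, and the position is within $(1+\varepsilon)r_j$ of $c$. Since $r_j\le(1+\varepsilon)d(x,c)+1/n$, the distance from $x$ to the position is at most $\big(1+(1+\varepsilon)^2\big)d(x,c)+(1+\varepsilon)/n$. Hence, the algorithm for the addresses of the points in $S$ pays at most

$$2\big(1+(1+\varepsilon)^2\big)(L+1)+3+k+7k/\varepsilon.\tag{6}$$

*Combining the tuples.* Form a tree whose nodes at level $j$ are the $k$-tuples of address prefixes of length $j$, for $0\le j\le J+1$. The leaves carry the algorithms just described. At a node of level $j\le J$, combine the algorithms of its $(s_j+1)^k$ children by Lemma 1, with

$$K_j=18kr_j/\varepsilon\quad\text{and}\quad\eta_j=\varepsilon/(j+1)^2.$$

The hypothesis of that lemma holds because each of these algorithms is always in the configuration of a leaf below the node. Since $\prod_j(1+2\eta_j)\le e^{4\varepsilon}$, the root pays at most $e^{4\varepsilon}$ times the sum of (6) and

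$$\sum_{j\ge0}\frac{5K_j\,k\ln(s_j+1)}{\eta_j}=\frac{90k^2}{\varepsilon^2}\sum_{j\ge0}(j+1)^2\,r_j\ln(s_j+1).$$

The radii decrease geometrically, and $\ln(s_j+1)=O(j+\log(L+2))$. The sum is therefore $O(\log(L+2))$, with constants depending only on $k$ and $\varepsilon$. The total is at most $(4+O(\varepsilon))L+b$, where $b$ is independent of $n$ and $L$.

*Removing the bound on the length.* Make the algorithms lazy. A lazy randomized algorithm is specified by a probability distribution on the $k$ servers for each sequence of requests and earlier choices. These specifications form a product of simplices, which is compact. The expected cost on a fixed sequence is a polynomial in finitely many coordinates, so it is continuous.

The specifications that meet our bound on all sequences of length at most $n$ with $\mathrm{med}(I)\le L$ thus form a nonempty closed set. These sets decrease with $n$, so they have a common element. □

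**Theorem 4.** *For every $k$, there is a randomized online $k$-server algorithm with worst order ratio at most 6 on any given finite metric space, and one with worst order ratio at most 12 on any given bounded metric space.*

*Proof.* Scale the diameter to one. The function $\mathrm{med}$ is an infimum of price functions $x\mapsto d(x,S)$ with values in $[0,1]$.

If $X$ is finite, consider for each configuration $S$ the algorithm that always rests in $S$. It pays at most $2\sum_td(I_t,S)+k$. Combining these at most $|X|^k$ algorithms by Lemma 1 establishes the hypothesis of Lemma 2 with $c=2$. For a general bounded space, Lemma 6 establishes it with $c=4$.

In both cases, we obtain an algorithm A such that, for each $\varepsilon>0$ and a suitable constant $b$,

$$\mathrm A_W(I)\le(c+\varepsilon)\,\mathrm{med}(I)+b\le3(c+\varepsilon)\,\mathrm{OPT}_W(I)+b,$$

where the second inequality is Theorem 2. □

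The exact equality for paging does not extend to all metric spaces.

**Theorem 5.** *For two servers on three points with $d(x,y)=4$ and $d(x,z)=d(y,z)=3$, every randomized online algorithm has worst order ratio at least $\frac{12}{11}$.*

*Proof.* The initial configuration affects only additive constants, so assume it is $\{y,z\}$. Let $w(x)=w(y)=1$ and $w(z)=3$. We first show that $\mathrm{OPT}(I)\le w(I)+O(1)$ for every $I$.

Divide $I$ into blocks, each consisting of $j\ge0$ requests to $x$ and $y$ followed by one request to $z$. A final incomplete block can be served at cost at most 3. A complete block has price $j+3$, and we serve it in one of two ways.

- To *stay* is to leave a server on $z$, at a cost of at most $4j$.
- To *leave* is to cover both $x$ and $y$ and return a server to $z$ at the end, at a cost of 6.

When leaving, we choose the returning server so that the next request to $x$ or $y$ is free. Staying in the following block then costs at most $4(j-1)^+$.

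We leave if $j\ge3$, or if $j=2$ and we did not leave in the previous block. Otherwise, we stay. The cost exceeds the price only when we leave with $j=2$, and then by one. This can only happen in the first block of a maximal run of blocks where we leave. The block after such a run has $j\le2$ and costs at least one less than its price. This proves the claim, and hence $\mathrm{OPT}_W(I)\le w(I)+O(1)$.

Now let $I$ consist of $q$ independent blocks, each equal to $\langle x,y,z\rangle$ or $\langle x,y,x,z\rangle$ with probability $\frac12$. The expected price is $\frac{11}{2}q$. Consider a deterministic lazy algorithm. It starts each block with a server on $z$.

If that server moves during the first two requests, the block costs at least $3+3$. Otherwise, the other server visits $x$ and then $y$, at a cost of at least 4. With probability $\frac12$, $x$ is then requested again, which costs an additional 4 or $3+3$. In both cases, the expected cost of the block is at least 6.

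By averaging, every randomized algorithm has expected cost at least $6q$ on this distribution. Letting $q$ grow gives the ratio $6/\frac{11}{2}=\frac{12}{11}$. □

Finally, constant ratios are not automatic under this measure. Consider the metrical task system whose states are the $m$-subsets of $\{1,\dots,2m\}$, at mutual distance one, where task $i$ must be served in a state containing $i$. On any ordering, OPT moves at most once for every $m$ tasks. On uniformly random tasks, any online algorithm pays at least $\frac12$ per task in expectation. The worst order ratio is thus at least $m/2$, which is logarithmic in the number of states.

## 7 Open Problems

The best randomized worst order ratio, maximized over all finite metric spaces and all $k$, lies between $\frac{12}{11}$ and 6. A factor 3 in the upper bound comes from rounding the linear program. Is $\mathrm{OPT}_W(I)\ge\mathrm{med}(I)-O(1)$ in every finite space? This would give the ratio 2.

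Theorem 2 holds in all metric spaces, but the additive constants in Theorem 4 depend on the diameter. We do not know whether a ratio independent of $k$ is possible in unbounded spaces.

For paging, Theorem 3 determines the best possible performance, but the algorithm simulates many plans. It would be interesting to match it with a simple and efficient rule. The question in [9] of improving on both RLRU and LRU-2 is not settled here for deterministic algorithms.
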